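# Optimal Validation Sample Complexity for Data Weights and Other Loss-Weighting Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are often trained on a weighted sum of losses, with the weights tuned on a validation set in order to clean noisy labels, mix data sources or balance regularizers. We study how large this validation set must be when training is convex. Existing bounds that hold for every tuning procedure need a sample size linear in the number $m$ of weights, or in the dimension of the model. We show that $O(\log m)$ examples suffice, in any dimension and for any Lipschitz validation loss. More precisely, the model retrained with weights $\lambda$ obeys a PAC-Bayes bound in which $\lambda$ is the posterior, although the model is a deterministic and nonlinear function of $\lambda$. For bounded losses, this gives the minimax rate of tuning up to absolute constants, jointly in the number of weights, the validation size and the regularization strength. The results cover both exact training and unrolled gradient descent.

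## 1 Introduction

A common way to improve a model is to attach a weight to each data source, regularizer or individual training example, and to tune these weights on held-out data (e.g. Franceschi et al., 2017; Ren et al., 2018; Mansour et al., 2021). Gradient-based methods make it practical to tune far more hyperparameters than there are validation examples, and overfitting of the validation set has been observed in this regime (Lorraine et al., 2020). Suppose that we use a small validation set to decide which half of a very large training set to keep. Can we trust the validation loss of the retrained model?

The known parameter-counting bounds say nothing here, because there is one decision per training example. We show that for convex training the answer is yes. The number of validation examples needed does not depend on the size of the training set at all.

Formally, we are given convex training losses $f_1,\dots,f_m$ and a strongly convex regularizer $R$. Each weight vector $\lambda$ in the simplex $\Delta_m$ defines a model:

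$$\theta_\lambda := \operatorname*{argmin}_\theta\; R(\theta)+\sum_{i=1}^m \lambda_i f_i(\theta). \tag{1}$$

The goal is to choose $\lambda$, using $n$ validation examples, so that $\theta_\lambda$ has small risk. The validation loss must be Lipschitz in $\theta$, but need not be convex or smooth.

Our approach is to measure $\lambda$ by the information in a *single index* $i\sim\lambda$. If each $f_i$ is linear and $R$ is quadratic, then $\theta_\lambda$ is the $\lambda$-average of $m$ fixed vectors, and it is classical that such averages are no more complex than the vectors themselves. In general $\theta_\lambda$ is still an average, but of vectors that change with $\lambda$. Convexity implies that they can only move *against* the model. We prove that this one-sided condition is enough.

The main difficulty is that, without smoothness, these vectors may change at every scale. Bounding each scale separately would lose a factor that grows with the number of scales. We avoid this loss with a potential function that charges all scales to one budget.

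Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 states the generalization bound, the minimax rate, and the maximal inequality behind both. Examples and all proofs are in the appendices.

## 2 Related Work

The closest earlier results are the covering bounds of Cotter et al. (2019), for Lagrange multipliers, and Mansour et al. (2021), for mixture weights over data sources. Both fix the training data, so that the set of reachable models is independent of the validation set, and prove uniform convergence over that set only. We use the same reduction. They then cover the simplex, which for strongly convex training gives a rate of $\tilde O(\sqrt{m/n})$. Feng and Simon (2020) likewise obtain a cost linear in $m$ for penalized regression. Mansour et al. also prove an $\Omega(\sqrt{m/n})$ lower bound, but for unrestricted losses. To our knowledge, it was open whether the linear dependence on $m$ is necessary for Equation 1.

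Bao et al. (2021) analyze particular tuning algorithms through stability, with bounds that grow with the number of tuning steps. Our bounds hold however long, and by whatever method, one tunes. Le et al. (2026) bound the pseudo-dimension of tuning across random tasks. That is a different model, and their bounds grow with the numbers of hyperparameters and of model parameters.

One could also use uniform convergence over a ball containing every $\theta_\lambda$. This is dimension-free for generalized linear losses. For general Lipschitz losses, even convex ones, it needs a sample size linear in the dimension (Feldman, 2016).

Theorem 1 has the form of the PAC-Bayes bound (McAllester, 1999; Kakade et al., 2008), whose usual proofs need the risk to be linear in the posterior. A weaker logarithmic bound can be had by combining Maurey's sampling argument (Pisier, 1981) with Dudley's integral, but this loses a logarithmic factor even when the $f_i$ are linear.

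Our proof uses chained mutual information (Asadi et al., 2018); see Liu (2025) for the link between suprema of processes and rate-distortion functions. Our potential is an entropic relative of the variational problem for moment measures (Santambrogio, 2016), and plays the role that small-ball probabilities play in Kuelbs and Li (1993).

## 3 Background & Definitions

The training data are fixed throughout, and $m\ge2$. Models lie in a convex set $\Theta\subseteq\mathbb R^d$, with $d$ arbitrary. Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and its subgradients at points of $\Theta$ have norm at most $G$. Norms are Euclidean. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

**Definition 1.** We consider two training procedures, each with a reference model $\theta_0$ and a radius $B$.

- *Exact training.* $R$ is closed, proper and $\mu$-strongly convex with domain $\Theta$, and $\theta_\lambda$ is given by Equation 1. Here $\theta_0:=\operatorname{argmin}R$ and $B:=G/\mu$.
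- *Unrolled training.* $\Theta$ is closed and each $f_i$ is $\beta$-smooth. The model $\theta_\lambda$ is the last of $T$ projected gradient steps on $\sum_i\lambda_if_i$, started at a fixed $\theta_0\in\Theta$ with step size $\eta\le2/\beta$. Here $B:=5\eta GT$.

Exact training needs no smoothness, and unrolled training needs no strong convexity. We use only one property of either.

**Definition 2.** A family $(x_\lambda)_{\lambda\in\Delta_m}$ in $\mathbb R^D$ is a *monotone average of radius $B$* if there are vectors $a_{i,\lambda}$ such that, for all $\lambda$, $\lambda'$ and $i$:

$$x_\lambda=\sum_j\lambda_ja_{j,\lambda},\qquad \sum_j\lambda_j\|a_{j,\lambda}\|^2\le B^2,\qquad \langle a_{i,\lambda}-a_{i,\lambda'},\,x_\lambda-x_{\lambda'}\rangle\le0 .$$

**Lemma 1.** *For either training procedure, there are a monotone average $(x_\lambda)$ of radius $B$ and a coordinate projection $P$ with $\theta_\lambda=\theta_0+Px_\lambda$.*

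*Proof.* In Appendix B.1.

### 3.1 Generalization

The validation loss $\ell(\theta;z)$ is $L$-Lipschitz in $\theta\in\Theta$. The validation examples $z_1,\dots,z_n$ are i.i.d. and independent of the training data.

**Definition 3.** The risk and the validation generalization gap are:

$$\mathcal L(\theta):=\mathbb E_z\,\ell(\theta;z),\qquad \Gamma(\theta):=\mathcal L(\theta)-\frac1n\sum_{j=1}^n\ell(\theta;z_j).$$

A *tuning rule* maps the validation set to some $\hat\lambda\in\Delta_m$. It may be randomized, and may know $\ell$ and the entire training problem. Its *excess risk* is $\mathcal L(\theta_{\hat\lambda})-\inf_\lambda\mathcal L(\theta_\lambda)$.

## 4 Bounds

We first give a bound that adapts to the weights actually chosen. We then use it to find the worst-case rate. These results are statistical: minimizing the validation loss over $\lambda$ is in general a nonconvex problem, and we make no claim about its running time. We have not optimized the constants.

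### 4.1 Entropy-based Bound

**Theorem 1.** *Fix $\pi\in\Delta_m$ independently of the validation set. For either training procedure, with probability at least $1-\delta$, every $\lambda\in\Delta_m$ satisfies:*

$$\big|\Gamma(\theta_\lambda)-\Gamma(\theta_0)\big|\le C\,LB\sqrt{\frac{\mathrm{KL}(\lambda\|\pi)+\ln(2/\delta)}{n}}. \tag{2}$$

*Proof.* In Appendix B.4.

The term $\Gamma(\theta_0)$ concerns one fixed model, and cancels when two weight vectors are compared. Hence minimizing the validation loss plus the right-hand side of Equation 2 competes with every $\lambda$, up to twice that right-hand side.

For uniform $\pi$ we always have $\mathrm{KL}(\lambda\|\pi)\le\ln m$. Tuning $m$ continuous weights is therefore no more costly, up to a constant, than the worst case of selecting among $m$ fixed models. If $\lambda$ is uniform on half of the indices, as in the introduction, the divergence is $\ln2$.

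### 4.2 Minimax Rate

When the loss is bounded and the regularization is weak, counting parameters can beat Equation 2. The next theorem gives the exact trade-off.

**Theorem 2.** *Let $\kappa:=LB\ge1$, $s:=\lceil\kappa^2\rceil$ and $\mathcal H:=\ln\binom{m+s}{s}$. For either training procedure, and losses with values in $[0,1]$, the following hold.*

***Upper bound:*** *With probability at least $1-\delta$:*

$$\sup_{\lambda\in\Delta_m}|\Gamma(\theta_\lambda)|\le C\sqrt{\frac{\mathcal H+\ln(1/\delta)}{n}}.$$

***Lower bound:*** *For all $m$, $n$ and $\kappa$, there are a training problem and a loss such that every tuning rule has expected excess risk at least $c\min\{1,\sqrt{\mathcal H/n}\}$ on some distribution.*

*Proof.* In Appendices B.4 and C.

The minimax excess risk is thus of order $\min\{1,\sqrt{\mathcal H/n}\}$, and plain minimization of the validation loss attains it. Table 1 compares this with the earlier bounds.

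**Table 1.** Validation examples sufficient for excess risk $\varepsilon$, for exact training, a loss in $[0,1]$ and constant confidence. The first two entries of the last column are optimal for small $\varepsilon$.

| Regime | Covering the weights | This paper |
|---|---|---|
| $m\ge\kappa^2$ | $\tilde O(m/\varepsilon^2)$ | $O(\kappa^2\ln(em/\kappa^2)/\varepsilon^2)$ |
| $m\le\kappa^2$ | $\tilde O(m/\varepsilon^2)$ | $O(m\ln(e\kappa^2/m)/\varepsilon^2)$ |
| Weights restricted to $\lambda_i\le1/(\alpha m)$ | $\tilde O(m/\varepsilon^2)$ | $O(\kappa^2\ln(e/\alpha)/\varepsilon^2)$ |

The lower bound of Theorem 2 uses a nonconvex validation loss. One might hope that convexity would remove the dependence on $m$ altogether. It does not.

**Proposition 1.** *For all $m,n,L,G,\mu$, there are an exact training problem and a convex $L$-Lipschitz loss such that every tuning rule has expected excess risk at least $c\,LB\min\{1,\sqrt{(\ln m)/n}\}$ on some distribution.*

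*Proof.* In Appendix C.

### 4.3 Maximal Inequality

Both upper bounds follow from one inequality. Call a process $X$ *subgaussian* if it is centered and $\mathbb E e^{u(X(x)-X(x'))}\le e^{u^2\|x-x'\|^2/2}$ for all $u\in\mathbb R$ and all $x,x'$.

**Theorem 3.** *Let $(x_\lambda)$ be a monotone average of radius $B$, and let $X$ be a subgaussian process on its convex hull. Let $\Lambda\subseteq\Delta_m$ be finite, with $\mathrm{KL}(\lambda\|\pi)\le K$ for all $\lambda\in\Lambda$. Then:*

$$\mathbb E\max_{\lambda\in\Lambda}X(x_\lambda)\le CB\sqrt K .$$

*Proof.* In Appendices B.2 and B.3.

In particular, the set of all solutions of Equation 1 has Gaussian width $O((G/\mu)\sqrt{\ln m})$, just as the convex hull of $m$ points of norm $G/\mu$ does.

The proof describes the maximizing $\lambda$ by a sequence of increasingly precise messages. After each message, we replace $a_{i,\lambda}$ by its conditional mean given $i$ and the messages so far. This linearizes the problem, and monotonicity lets the linearized problem control the remaining uncertainty about $x_\lambda$. The successive linearizations form a martingale. Lemma 4 shows that the total cost of following them is bounded by the variance of this martingale plus the information revealed about the single index $i$.

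## Appendix A: Examples of Hyperparameters

### A.1 Data Selection and Mixing

Let $f_i$ be the loss on the $i$th training example, and let $\pi$ be uniform. Training on a subset that contains at least an $\alpha$ fraction of the examples gives $\mathrm{KL}(\lambda\|\pi)\le\ln(1/\alpha)$. So does any weighting with $\lambda_i\le1/(\alpha m)$. Theorem 1 then gives the last row of Table 1.

If instead $f_i$ is the empirical loss on the $i$th data source, then the number of target examples needed to tune the mixture is logarithmic in the number of sources.

### A.2 Regularization Weights

Let $R$ include the training loss, and consider the objective $R+\sum_iw_i\rho_i$, where each penalty $\rho_i$ is convex and $G_i$-Lipschitz. Suppose we tune over $w\ge0$ with $\sum_iw_iG_i\le G$. Take $f_i:=G\rho_i/G_i$ and $\lambda_i:=w_iG_i/G$, and give the remaining weight to $f_{m+1}:=0$. This is an instance of Equation 1.

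## Appendix B: Proofs

We write $I(\cdot\,;\cdot)$ for mutual information, $\gamma$ for the standard Gaussian measure on $\mathbb R^D$, and $g$ for an independent sample from $\gamma$. For a random vector $Y$, let $\mathsf V(Y|\mathcal G):=\mathbb E\|Y-\mathbb E[Y|\mathcal G]\|^2$. Besides textbook facts, we use three published results.

**(F1)** (Brascamp and Lieb, 1976.) If $\nu$ has density proportional to $e^{-H}$ with $\nabla^2H\succ0$, then $\operatorname{Var}_\nu f\le\mathbb E_\nu\langle\nabla f,(\nabla^2H)^{-1}\nabla f\rangle$ for every smooth $f\in L^2(\nu)$.

**(F2)** (Fathi, 2018.) If one of the probability measures $\nu,\nu'$ has mean zero, then their quadratic Wasserstein distance satisfies $\frac12W_2^2(\nu,\nu')\le\mathrm{KL}(\nu\|\gamma)+\mathrm{KL}(\nu'\|\gamma)$.

**(F3)** (Guo et al., 2005.) If $\mathbb E\|Y\|^2<\infty$, then $I(Y;Y+g)=\frac12\int_0^1\mathsf V(Y|\sqrt uY+g)\,du$. The integrand is nonincreasing, so $\mathsf V(Y|Y+g)\le2I(Y;Y+g)$.

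### B.1 Monotone Averages

**Proof of Lemma 1.** In this proof, $\Delta$ denotes the difference between a quantity at $\lambda$ and at $\lambda'$.

**Exact training:** By optimality, there are $u_{i,\lambda}\in\partial f_i(\theta_\lambda)$ whose average $\bar u_\lambda:=\sum_i\lambda_iu_{i,\lambda}$ satisfies $-\bar u_\lambda\in\partial R(\theta_\lambda)$. Define:

$$x_\lambda:=\theta_\lambda-\theta_0,\qquad a_{i,\lambda}:=x_\lambda-(u_{i,\lambda}-\bar u_\lambda)/\mu .$$

The $a_{i,\lambda}$ average to $x_\lambda$. Since $0\in\partial R(\theta_0)$, strong convexity gives $\|x_\lambda\|\le\|\bar u_\lambda\|/\mu$. Therefore:

$$\sum_i\lambda_i\|a_{i,\lambda}\|^2\le\frac1{\mu^2}\Big(\|\bar u_\lambda\|^2+\sum_i\lambda_i\|u_{i,\lambda}-\bar u_\lambda\|^2\Big)\le\frac{G^2}{\mu^2}.$$

Finally, $\langle\Delta u_i,\Delta x\rangle\ge0$ and $\langle-\Delta\bar u,\Delta x\rangle\ge\mu\|\Delta x\|^2$, so $\langle\Delta a_i,\Delta x\rangle\le0$.

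**Unrolled training:** Let $\theta^\tau$ be the iterates. Put $y_i^\tau:=\theta^{\tau-1}-\eta\nabla f_i(\theta^{\tau-1})$ and $e_i^\tau:=\sum_j\lambda_jy_j^\tau-y_i^\tau$. For every $i$, the iterate $\theta^\tau$ is the projection of $y_i^\tau+e_i^\tau$ onto $\Theta$, so:

$$\|\Delta\theta^\tau\|^2\le\langle\Delta y_i^\tau+\Delta e_i^\tau,\Delta\theta^\tau\rangle .$$

A gradient step with $\eta\le2/\beta$ is nonexpansive, so $\|\Delta y_i^\tau\|\le\|\Delta\theta^{\tau-1}\|$. It follows that:

$$\|\Delta\theta^\tau\|^2-\|\Delta\theta^{\tau-1}\|^2\le2\langle\Delta e_i^\tau,\Delta\theta^\tau\rangle .$$

Multiply by $w_\tau:=1+(T-\tau+1)/T\le2$ and sum over $\tau$. The left side becomes $\|\Delta\theta^T\|^2+\frac1T\sum_{\tau=1}^T\|\Delta\theta^\tau\|^2$. Thus $\|\Delta x\|^2\le\langle\Delta\xi_i,\Delta x\rangle$, where:

$$x_\lambda:=\Big(\theta^T-\theta_0,\ \big(T^{-1/2}(\theta^\tau-\theta_0)\big)_{\tau=1}^T\Big),\qquad \xi_{i,\lambda}:=\Big(0,\ \big(2\sqrt T\,w_\tau e_i^\tau\big)_{\tau=1}^T\Big).$$

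We have $\sum_i\lambda_i\xi_{i,\lambda}=0$, $\sum_i\lambda_i\|\xi_{i,\lambda}\|^2\le16(\eta GT)^2$ and $\|x_\lambda\|^2\le2(\eta GT)^2$. Hence $a_{i,\lambda}:=x_\lambda-\xi_{i,\lambda}$ satisfies Definition 2. ∎

### B.2 The Potential

**Definition 4.** Let $p$ be a probability vector, with indices restricted to its support. Let $b=(b_i)$ be vectors in $\mathbb R^D$ with mean $\bar b:=\sum_ip_ib_i$. For a real vector $\phi$, put $Z_\phi(h):=\sum_ip_ie^{\langle h,b_i-\bar b\rangle-\phi_i}$. For $t>0$, define:

$$U_t(p,b):=\inf_{\phi,\nu}\Big\{\sum_ip_i\phi_i+\mathbb E_{h\sim\nu}\ln Z_\phi(h)+\frac1t\mathrm{KL}(\nu\|\gamma)\Big\}, \tag{3}$$

where $\nu$ ranges over probability measures with $\mathrm{KL}(\nu\|\gamma)<\infty$.

We write $q_i(h):=p_ie^{\langle h,b_i-\bar b\rangle-\phi_i}/Z_\phi(h)$, so that $q(h)$ is a probability vector.

**Lemma 2.** *The potential has the following properties.*

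*(a) $0\le U_t(p,b)\le\frac12\sum_ip_i\|b_i\|^2$.*

*(b) The infimum is attained, at a pair with $d\nu\propto Z_\phi^{-t}d\gamma$ and $\mathbb E_\nu q_i(h)=p_i$ for all $i$.*

*(c) For any vectors $e=(e_i)$:*

$$2U_t(p,b)\le U_t(p,b-e)+U_t(p,b+e)+\sum_ip_i\|e_i\|^2 .$$

*Proof.* Centering leaves $U_t$ unchanged and can only decrease second moments. So we assume that $b$ and $e$ have mean zero.

**(a)** Jensen's inequality gives $\ln Z_\phi\ge-\sum_ip_i\phi_i$, which proves the lower bound. For the upper bound, take $\nu=\gamma$ and $\phi_i=\|b_i\|^2/2$. Then $\mathbb E\ln Z_\phi\le\ln\mathbb EZ_\phi=0$.

**(b)** By the Gibbs variational principle, the best $\nu$ for a given $\phi$ is proportional to $Z_\phi^{-t}\gamma$. The objective then equals:

$$F(\phi):=\sum_ip_i\phi_i-\frac1t\ln\int Z_\phi^{-t}\,d\gamma .$$

Adding a constant to $\phi$ does not change $F$, so we may restrict to the hyperplane $\sum_ip_i\phi_i=0$. Keeping only the $j$th term of $Z_\phi$ gives $F(\phi)\ge\ln p_j-\phi_j-t\|b_j\|^2/2$ there, for every $j$. So $F$ is coercive on the hyperplane and has a minimizer. At the minimizer, $0=\partial F/\partial\phi_i=p_i-\mathbb E_\nu q_i$.

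**(c)** Replace $b$ by $b+re$, and regard $F$ as a function of $(r,\phi)$. It is smooth, because $\ln Z_\phi$ grows at most linearly in $h$ and its derivatives grow at most polynomially. The measure $\nu$ has density proportional to $e^{-H}$, where $H:=\frac12\|h\|^2+t\ln Z_\phi(h)$.

Fix a direction $w=(\dot r,\dot\phi)$, and let $\bar e(h):=\sum_iq_i(h)e_i$. The second derivative of $H$ in the direction $(v,\dot r,\dot\phi)$ of the variables $(h,r,\phi)$ is:

$$Q_h(v)=\|v\|^2+t\operatorname{Var}_{i\sim q(h)}\!\big(\langle v,b_i+re_i\rangle+\dot r\langle h,e_i\rangle-\dot\phi_i\big)+2t\dot r\langle v,\bar e(h)\rangle .$$

Applying (F1) to $\partial_wH$:

$$\begin{aligned}
t\,\partial_w^2F&=\mathbb E_\nu\partial_w^2H-\operatorname{Var}_\nu(\partial_wH)\\
&\ge\mathbb E_\nu\big[\partial_w^2H-\langle\nabla_h\partial_wH,(\nabla_h^2H)^{-1}\nabla_h\partial_wH\rangle\big]=\mathbb E_\nu\min_vQ_h(v).
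\end{aligned}$$

If $\dot r=0$ and $\dot\phi$ is not constant, then $\min_vQ_h(v)>0$. So the Hessian of $F$ in $\phi$ is positive definite on the hyperplane. By the implicit function theorem, the unique minimizer $\phi(r)$ is smooth in $r$.

The second derivative of $r\mapsto U_t(p,b+re)$ equals $\partial_w^2F$ with $w=(1,\phi'(r))$. Dropping the variance term gives $\min_vQ_h(v)\ge-t^2\|\bar e(h)\|^2$, so:

$$\frac{d^2}{dr^2}U_t(p,b+re)\ge-t\,\mathbb E_\nu\|\bar e(h)\|^2 .$$

By (b), $\mathbb E_\nu\bar e(h)=0$. Let $\Sigma:=\operatorname{Cov}_{q(h)}(b+re)$ and $S:=\operatorname{Cov}_{q(h)}(e,b+re)$. Then $\nabla_h^2H=\mathrm{Id}+t\Sigma$, and $S$ is the Jacobian of $\bar e$. The joint covariance of $e$ and $b+re$ is positive semidefinite, so a Schur complement gives $S(\mathrm{Id}+t\Sigma)^{-1}S^\top\preceq t^{-1}\operatorname{Cov}_{q(h)}(e)$. Applying (F1) to each coordinate of $\bar e$, and then (b):

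$$t\,\mathbb E_\nu\|\bar e(h)\|^2\le\mathbb E_\nu\sum_iq_i(h)\|e_i\|^2=\sum_ip_i\|e_i\|^2 .$$

Thus $U_t(p,b+re)+\frac{r^2}2\sum_ip_i\|e_i\|^2$ is convex in $r$, which proves (c). ∎

The next lemma describes how the potential changes when we learn something about the index.

**Lemma 3.** *Let $(\omega,i)$ be finitely valued random variables. Let $p$ be the law of $i$, let $p^\omega$ be its conditional law given $\omega$, and put $\psi_\omega:=\sum_jp_j^\omega b_j$.*

*(a) We have:*

$$\mathbb E\,U_{4t}(p^\omega,b)\le U_t(p,b)+I(\omega;i)-\frac1{4t}I(\omega;2t\psi_\omega+g).$$

*(b) If the vectors $e_i^\omega$ satisfy $\mathbb E[e_i^\omega\,|\,i]=0$, then:*

$$\mathbb E\,U_{4t}(p^\omega,b+e^\omega)\le U_t(p,b)+I(\omega;i)+\tfrac12\mathbb E\|e_i^\omega\|^2 .$$

*Proof.* We may assume that $\bar b=0$. Let $(\phi,\nu)$ attain $U_t(p,b)$, and write $Z:=Z_\phi$ and $\mathsf k:=\mathrm{KL}(\nu\|\gamma)$. In both parts we substitute a pair $(\phi^\omega,\nu^\omega)$ into Equation 3, and write $Z^\omega$ for the resulting sum.

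**(a)** Take $\phi_i^\omega:=\phi_i+\ln(p_i^\omega/p_i)$. Then:

$$\mathbb E\sum_ip_i^\omega\phi_i^\omega=\sum_ip_i\phi_i+I(\omega;i),\qquad Z^\omega(h)\le Z(h)e^{-\langle h,\psi_\omega\rangle}.$$

Let $Y:=2t\psi_\omega+g$ and $M:=I(\omega;Y)$. Couple $h\sim\nu$ with $Y$ optimally for $W_2$, with $h$ conditionally independent of $\omega$ given $Y$. Let $\nu^\omega$ be the law of $h$ given $\omega$. By data processing:

$$\mathbb E\,\mathrm{KL}(\nu^\omega\|\gamma)=\mathsf k+I(h;\omega)\le\mathsf k+M .$$

The law of $Y$ has mean zero, and its divergence from $\gamma$ is $2t^2\mathbb E\|\psi_\omega\|^2-M$. Using $\mathbb E\langle g,\psi_\omega\rangle=0$ and then (F2):

$$2t^2\mathbb E\|\psi_\omega\|^2-2t\,\mathbb E\langle h,\psi_\omega\rangle\le\tfrac12\mathbb E\|h-Y\|^2\le\mathsf k+2t^2\mathbb E\|\psi_\omega\|^2-M .$$

So $\mathbb E\langle h,\psi_\omega\rangle\ge(M-\mathsf k)/(2t)$. Combining these estimates:

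$$\mathbb E\,U_{4t}(p^\omega,b)\le U_t(p,b)-\frac{\mathsf k}t+I(\omega;i)-\frac{M-\mathsf k}{2t}+\frac{\mathsf k+M}{4t}.$$

The coefficients of $M$ and of $\mathsf k$ both equal $-1/(4t)$, which proves (a).

**(b)** By Lemma 2(b), $d\nu_i:=(q_i/p_i)\,d\nu$ is a probability measure. Its density is proportional to:

$$\exp\big(-\tfrac12\|h\|^2-(t+1)\ln Z(h)+\langle h,b_i\rangle\big).$$

Since $\ln Z$ is convex, (F1) shows that every exponential tilt of $\nu_i$ has covariance at most $\mathrm{Id}$. These covariances are the Hessians of the log moment generating function of $\nu_i$, so:

$$\chi_i^\omega:=\ln\mathbb E_{\nu_i}e^{\langle h,e_i^\omega\rangle}\le\langle\mathbb E_{\nu_i}h,e_i^\omega\rangle+\tfrac12\|e_i^\omega\|^2 .$$

Because $\mathbb E[e_i^\omega|i]=0$, we obtain $\mathbb E\chi_i^\omega\le\frac12\mathbb E\|e_i^\omega\|^2$.

Take $\phi_i^\omega:=\phi_i+\ln(p_i^\omega/p_i)+\chi_i^\omega$ and $\nu^\omega:=\nu$. Let $c_\omega:=\sum_ip_i^\omega(b_i+e_i^\omega)$, so that $\mathbb Ec_\omega=0$. For each $\omega$:

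$$\mathbb E_\nu\frac{Z^\omega(h)e^{\langle h,c_\omega\rangle}}{Z(h)}=\sum_{i:\,p_i^\omega>0}p_i\,\mathbb E_{\nu_i}e^{\langle h,e_i^\omega\rangle-\chi_i^\omega}\le1 .$$

Applying Jensen's inequality and averaging over $\omega$ gives $\mathbb E\,\mathbb E_\nu\ln Z^\omega\le\mathbb E_\nu\ln Z$. Substituting into Equation 3, and using $\mathsf k/(4t)\le\mathsf k/t$, proves (b). ∎

From here on, $t_k:=4^k$.

**Lemma 4.** *Let $i,\omega_0,\omega_1,\dots$ be finitely valued random variables, and let $a$ be a square-integrable random vector. Put $\mathcal F_k:=\sigma(\omega_0,\dots,\omega_{k-1})$ and $a_k:=\mathbb E[a|i,\mathcal F_k]$, and define:*

$$I_k:=I(\omega_k;i\,|\,\mathcal F_k),\qquad M_k:=I\big(\omega_k;\,2t_k\mathbb E[a_k|\mathcal F_{k+1}]+g\,\big|\,\mathcal F_k\big).$$

*Then:*

$$\sum_{k\ge0}\frac{M_k}{t_k}\le12\,\mathbb E\|a\|^2+8\sum_{k\ge0}I_k .$$

*Proof.* Let $p^k$ be the conditional law of $i$ given $\mathcal F_k$. On each atom of $\mathcal F_k$, we view $a_k$ as a family of vectors indexed by $i$. Let $d_k:=a_{k+1}-a_k$, and define:

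$$\bar U_k:=\mathbb E\,U_{t_k}(p^k,a_k),\qquad \varphi_k(r):=\mathbb E\,U_{t_{k+1}}(p^{k+1},a_k+rd_k).$$

Then $\varphi_k(1)=\bar U_{k+1}$. Since $\mathbb E[d_k|i,\mathcal F_k]=0$, both parts of Lemma 3 apply on each atom of $\mathcal F_k$, giving:

$$\varphi_k(0)\le\bar U_k+I_k-\frac{M_k}{4t_k},\qquad \varphi_k(2)\le\bar U_k+I_k+2\,\mathbb E\|d_k\|^2 .$$

Lemma 2(c) gives $2\varphi_k(1)\le\varphi_k(0)+\varphi_k(2)+\mathbb E\|d_k\|^2$. Hence:

$$\frac{M_k}{4t_k}\le2(\bar U_k-\bar U_{k+1})+2I_k+3\,\mathbb E\|d_k\|^2 .$$

Now sum over $k$. By Lemma 2(a), $\bar U_k\ge0$ and $2\bar U_0\le\mathbb E\|a_0\|^2$. By orthogonality of martingale increments, $\mathbb E\|a_0\|^2+\sum_k\mathbb E\|d_k\|^2\le\mathbb E\|a\|^2$. ∎

### B.3 Proof of Theorem 3

The claim is trivial if $B=0$ or $K=0$. Otherwise, we rescale the vectors and the process so that $B^2=K$. It then suffices to prove an upper bound of $CK$.

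Let $\lambda$ be a maximizer of $X(x_\lambda)$ over $\Lambda$. Given $\lambda$, draw $i\sim\lambda$ independently of $X$. Put $x:=x_\lambda$ and $a:=a_{i,\lambda}$. Then:

$$\mathbb E[a|\lambda]=x,\qquad \mathbb E\|a\|^2\le K,\qquad I(\lambda;i)\le\mathbb E\,\mathrm{KL}(\lambda\|\pi)\le K .$$

**The messages:** A *message* is a random variable generated from $\lambda$, earlier messages and fresh randomness. Messages are therefore conditionally independent of $(i,X)$ given $\lambda$.

We construct messages $\omega_0,\omega_1,\dots$ in turn, using the notation of Lemma 4. Let $\psi_k:=\mathbb E[a_k|\lambda,\mathcal F_k]$ and $\zeta:=1/16$. Among all messages $\omega$, choose $\omega_k$ to minimize:

$$I(\lambda;\omega|\mathcal F_k)+t_k^2\,\mathsf V(\psi_k|\mathcal F_k,\omega)+\zeta^2t_k^2\,\mathsf V(x|\mathcal F_k,\omega). \tag{4}$$

On each atom of $\mathcal F_k$, a message amounts to a distribution over posteriors on $\Lambda$ with a prescribed mean. Equation 4 is the expectation of a continuous function of the posterior. By compactness and Carathéodory's theorem, a finitely valued minimizer exists.

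Define:

$$x_k:=\mathbb E[x|\mathcal F_k],\quad \delta_k:=x_{k+1}-x_k,\quad V_k:=\mathsf V(x|\mathcal F_k),\quad J_k:=I(\lambda;\omega_k|\mathcal F_k).$$

We will bound $\mathcal V:=\sum_kt_kV_k$ and $\mathcal J:=\sum_kJ_k/t_k$. Comparing $\omega_k$ with the message $\omega=\lambda$ shows that $J_k+\zeta^2t_k^2V_{k+1}\le\ln|\Lambda|$. So both sums are finite, and $x_k\to x$ in $L^2$. By the chain rule, $\sum_kI_k\le I(\lambda;i)\le K$.

**Bound on $\mathcal J$:** Let $\hat\psi_k:=\mathbb E[\psi_k|\mathcal F_{k+1}]=\mathbb E[a_k|\mathcal F_{k+1}]$, and compare $\omega_k$ with the message $Y:=2t_k\hat\psi_k+g$. Data processing gives $I(\lambda;Y|\mathcal F_k)\le M_k$, and clearly $\mathsf V(x|\mathcal F_k,Y)\le V_k$. By (F3):

$$\mathsf V(\psi_k|\mathcal F_k,Y)=\mathsf V(\psi_k|\mathcal F_{k+1})+\mathsf V(\hat\psi_k|\mathcal F_k,Y)\le\mathsf V(\psi_k|\mathcal F_{k+1})+\frac{M_k}{2t_k^2}.$$

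Minimality of $\omega_k$ thus gives $J_k\le\frac32M_k+\zeta^2t_k^2V_k$. By Lemma 4, $\sum_kM_k/t_k\le20K$, so:

$$\mathcal J\le30K+\zeta^2\mathcal V . \tag{5}$$

**Further consequences of minimality:** Let $l\ge1$, and let $\omega'$ be any further message. Comparing $\omega_{l-1}$ with the pair $(\omega_{l-1},\omega')$ gives:

$$\begin{aligned}
&t_{l-1}^2\,\mathbb E\big\|\mathbb E[\psi_{l-1}|\mathcal F_l,\omega']-\mathbb E[\psi_{l-1}|\mathcal F_l]\big\|^2\\
&\qquad+\zeta^2t_{l-1}^2\,\mathbb E\big\|\mathbb E[x|\mathcal F_l,\omega']-x_l\big\|^2\le I(\lambda;\omega'|\mathcal F_l).
\end{aligned}$$

Taking $\omega'=\omega_l$:

$$\mathbb E\big\|\mathbb E[\psi_{l-1}|\mathcal F_{l+1}]-\mathbb E[\psi_{l-1}|\mathcal F_l]\big\|^2\le\frac{16J_l}{t_l^2}. \tag{6}$$

Next, take $\omega'$ to be a fresh draw $i'$ from the conditional law of $i$ given $\mathcal F_{l+1}$. Jointly with $\mathcal F_{l+1}$, it has the same law as $i$. It is also conditionally independent of $\lambda$ given $\mathcal F_{l+1}$. Hence $I(\lambda;i'|\mathcal F_l)\le I_l$ and $\mathbb E[x|\mathcal F_l,i']-x_l=\mathbb E[\delta_l|\mathcal F_l,i']$. It follows that:

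$$\mathbb E\big\|\mathbb E[\delta_l|i,\mathcal F_l]\big\|^2\le\frac{16I_l}{\zeta^2t_l^2}. \tag{7}$$

**Bound on $\mathcal V$:** This is the only step that uses monotonicity. Let $\lambda'$ be a conditionally independent copy of $\lambda$ given $(i,\mathcal F_k)$. By Definition 2:

$$\mathbb E\langle a-a_k,x-x_k\rangle=\tfrac12\mathbb E\langle a_{i,\lambda}-a_{i,\lambda'},x_\lambda-x_{\lambda'}\rangle\le0 .$$

Since $\mathbb E[a|\lambda,\mathcal F_k]=x$, we obtain:

$$V_k=\mathbb E\langle a,x-x_k\rangle\le\mathbb E\langle a_k,x-x_k\rangle=\sum_{l\ge k}\mathbb E\langle a_k,\delta_l\rangle .$$

For $l\ge k\ge1$, write $a_k=a_{l-1}+(a_k-a_{l-1})$. For the first part, Equation 6 and $\mathbb E\|\delta_l\|^2\le V_l$ give:

$$\mathbb E\langle a_{l-1},\delta_l\rangle=\mathbb E\big\langle\mathbb E[\psi_{l-1}|\mathcal F_{l+1}]-\mathbb E[\psi_{l-1}|\mathcal F_l],\,\delta_l\big\rangle\le\frac4{t_l}\sqrt{J_lV_l}.$$

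The second part is measurable with respect to $(i,\mathcal F_l)$, so Equation 7 gives:

$$\mathbb E\langle a_k-a_{l-1},\delta_l\rangle\le\frac4{\zeta t_l}\sqrt{I_l\,\mathbb E\|a_k-a_{l-1}\|^2}.$$

Set $l=k+r$. Orthogonality of martingale increments gives $\sum_{k\ge1}\mathbb E\|a_k-a_{k+r-1}\|^2\le|r-1|K$. Using $V_0\le K$, and Cauchy–Schwarz in $k$:

$$\mathcal V\le K+\sum_{r\ge0}4^{-r}\Big(4\sqrt{\mathcal J\mathcal V}+\frac{4K}\zeta\sqrt{|r-1|}\Big)\le87K+\frac{16}3\sqrt{\mathcal J\mathcal V}.$$

By Equation 5, the last term is at most $\frac{16}3\sqrt{30K\mathcal V}+\mathcal V/3$. Since $\mathcal V$ is finite, we conclude that $\mathcal V\le CK$, and then that $\mathcal J\le CK$.

**Chaining:** If $X$ were independent of $\mathcal F_{k+1}$, then $\exp\big(t_k(X(x_{k+1})-X(x_k))-t_k^2\|\delta_k\|^2/2\big)$ would have expectation at most one. The Donsker–Varadhan inequality and data processing therefore give:

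$$\mathbb E[X(x_{k+1})-X(x_k)]\le\frac{I(X;\mathcal F_{k+1})}{t_k}+\frac{t_kV_k}2\le\frac1{t_k}\sum_{l\le k}J_l+\frac{t_kV_k}2 .$$

In the same way, $\mathbb E[X(x)-X(x_k)]\le(\ln|\Lambda|)/t_k+t_kV_k/2$, which tends to zero. The point $x_0$ is deterministic, so $\mathbb EX(x_0)=0$. Summing over $k$:

$$\mathbb EX(x)\le\tfrac43\mathcal J+\tfrac12\mathcal V\le CK .\qquad∎$$

### B.4 Generalization Bounds

Let $(x_\lambda)$ and $P$ be as in Lemma 1. By Hoeffding's lemma, both processes $X(x):=\pm(\sqrt n/L)\,\Gamma(\theta_0+Px)$ are subgaussian. They are continuous, so a supremum over any subset of $\{x_\lambda\}$ equals the supremum over a fixed countable dense subset. Theorem 3 and monotone convergence give, for either sign and every $\pi$ and $K$:

$$\mathbb E\sup_{\lambda:\,\mathrm{KL}(\lambda\|\pi)\le K}\pm\Gamma(\theta_\lambda)\le CLB\sqrt{K/n}. \tag{8}$$

**Proof of Theorem 1.** Since $\mathbb E\Gamma(\theta_0)=0$, Equation 8 also holds for $\Gamma(\theta_\lambda)-\Gamma(\theta_0)$. We have $\|\theta_\lambda-\theta_0\|\le B$, so replacing one validation example changes this supremum by at most $2LB/n$.

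For each sign and each integer $j\ge0$, apply McDiarmid's inequality with $K=2^j$. With probability at least $1-\delta2^{-j-2}$, the supremum is at most:

$$CLB\sqrt{2^j/n}+LB\sqrt{2\ln(2^{j+2}/\delta)/n}.$$

Take a union bound. For each $\lambda$, use the smallest $j$ with $2^j\ge\mathrm{KL}(\lambda\|\pi)$. ∎

**Proof of the upper bound in Theorem 2.** Partition $\Delta_m$ into cells according to the integer vector $v:=(\lfloor s\lambda_i\rfloor)_i$. Since $\sum_iv_i\le s$, there are at most $\binom{m+s}s=e^{\mathcal H}$ cells.

On the cell of $v$, use the prior $\pi_i\propto v_i+1$. Then $\lambda_i\le(v_i+1)/s\le(1+m/s)\pi_i$, so $\mathrm{KL}(\lambda\|\pi)\le K:=\ln(1+m/s)$. Moreover $\kappa^2K\le\mathcal H$, because $\binom{m+s}s\ge(1+m/s)^s$.

By Equation 8, the expected supremum of $\pm\Gamma(\theta_\lambda)$ over each cell is at most $C\sqrt{\mathcal H/n}$. Replacing one example changes this supremum by at most $1/n$. McDiarmid's inequality and a union bound over the cells and signs complete the proof. ∎

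## Appendix C: Lower Bounds

Let $\mathrm{kl}$ denote binary relative entropy. For every integer $N\ge2$:

$$\mathrm{kl}(3/4,\,1/N)\ge\tfrac16\ln N . \tag{9}$$

For $N=2$ this is a direct calculation. For $N\ge3$ it follows from $\mathrm{kl}(3/4,1/N)\ge\frac34\ln N-0.57$.

Both lower bounds reduce to the following standard selection problem.

**Lemma 5.** *Let $N\ge2$ and $\rho:=\min\{1/2,\sqrt{(\ln N)/(25n)}\}$. Under $P_j$, let $z\in\{0,1\}^N$ have independent coordinates, the $j$th with mean $1/2+\rho$ and the others with mean $1/2$. For any estimator $\hat\jmath$ based on $n$ samples, there is a $j$ with $P_j(\hat\jmath\ne j)\ge1/4$.*

*Proof.* Draw $j$ uniformly. If the samples were replaced by fair coins, the success probability would be $1/N$. The divergence between the two experiments is at most $4n\rho^2<\frac16\ln N$. By data processing and Equation 9, the true success probability is less than $3/4$. ∎

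**Proof of the lower bound in Theorem 2.** Let $d:=\lfloor m/2\rfloor$ and $\Theta:=\mathbb R^d$. Let the training losses be the $2d$ signed coordinate functions multiplied by $G$, together with a zero loss if $m$ is odd. For exact training with $R:=\frac\mu2\|\theta\|^2$, the reachable models form the $\ell_1$ ball of radius $B$. For unrolled training, they form the $\ell_1$ ball of radius $B/5$.

**Packing:** Put $r:=\min\{s,d\}$, $b:=\lfloor d/r\rfloor$ and $q:=\lfloor\sqrt{s/r}\rfloor$. Take $r$ disjoint blocks of $b$ coordinates. In each block, set one coordinate to a value $\pm j/(qr)$ with $1\le j\le q$, and set all other coordinates to zero. The resulting vectors lie in the unit $\ell_1$ ball. They are words of length $r$ over an alphabet of size $A:=2qb$.

By Chernoff's bound and Equation 9, at most an $A^{-r/6}$ fraction of the words agree with a given word in more than $3r/4$ positions. Greedy selection therefore gives $N\ge A^{r/6}>1$ words, any two of which differ in at least $r/4$ positions. Their pairwise distances are at least $1/(2q\sqrt r)\ge1/(2\sqrt s)$.

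We claim that $\ln N\ge c\mathcal H$. If $s\le d$, then $r=s$ and $\mathcal H\le s\ln(e(1+m/s))\le r\ln(7eb)$. If $s>d$, then $r=d$ and $\mathcal H\le m\ln(e(1+s/m))\le3r\ln(5eq^2)$. In both cases $\mathcal H\le Cr\ln A$, as claimed.

**Reduction:** Multiply the words by $B/5$ to obtain reachable models $\theta^{(1)},\dots,\theta^{(N)}$. Since $s\le2\kappa^2$, distinct models satisfy $L\|\theta^{(j)}-\theta^{(j')}\|\ge\kappa/(10\sqrt s)>1/15$. For $z\in\{0,1\}^N$, define:

$$\ell(\theta;z):=\tfrac1{30}-\max_jz_j\big(\tfrac1{30}-L\|\theta-\theta^{(j)}\|\big)_+ .$$

This loss is $L$-Lipschitz and takes values in $[0,1]$. At any $\theta$, at most one term of the maximum is nonzero. Let $\hat\jmath$ index the $\theta^{(j)}$ nearest to the tuned model. Under $P_j$, the excess risk is at least $\rho/30$ whenever $\hat\jmath\ne j$. Lemma 5 completes the proof. ∎

**Proof of Proposition 1.** By scaling, we may assume that $L=G=\mu=1$. Write $\theta=(v,w)\in\mathbb R^m\times\mathbb R$. Let $\Theta:=\{(v,w):v_j\le w\text{ for all }j\}$, let $R:=\frac12\|\theta\|^2$ on $\Theta$, and let $f_i(\theta):=-v_i$.

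Then $\theta_\lambda$ is the projection of $(\lambda,0)$ onto $\Theta$, which satisfies:

$$v_j=\min\{\lambda_j,w\},\qquad w=\sum_j(\lambda_j-w)_+ .$$

The second equation implies $0<w<\max_j\lambda_j$ and $w\le1-w$. So $w\le1/2$, with equality at the vertices of the simplex.

For $z\in\{0,1\}^m$, define the convex and $1$-Lipschitz loss:

$$\ell(\theta;z):=\tfrac1{\sqrt2}\Big(\max_j(1-z_j)v_j-w\Big).$$

If $j$ maximizes $\lambda_j$, then $v_j=w$. Hence $\ell(\theta_\lambda;z)\ge-z_j/(2\sqrt2)$, with equality when $\lambda$ is the $j$th vertex.

Let $\hat\jmath$ index a largest coordinate of $\hat\lambda$. Under $P_j$, the excess risk is at least $\rho/(2\sqrt2)$ whenever $\hat\jmath\ne j$. Lemma 5 with $N=m$ completes the proof. ∎
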